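# When Partitions Are Not Optimal: The Average Cost of the Softmax Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax head of width $k$ on $N$ classes outputs an exponential family of dimension at most $k$. We determine, up to universal constants, the width needed to fit targets drawn from a symmetric Dirichlet law with parameter $a$ and total concentration $A=Na\ge1$. For $a\le1$, and for every $\varepsilon$ up to half the error of the best constant prediction, the least width with expected Kullback–Leibler error $\varepsilon$ is
$$\Theta\Big(\min\Big\{N,\ A\log\frac1{a\varepsilon}\Big\}\Big).$$
The lower bound follows from an exact identity: every linear sketch of dimension $d$ carries symmetrized information $d/A$ about a label drawn from the target. Polynomial embeddings give the matching upper bound. We also settle a conjecture of Montúfar and Rauh that partition models minimize this error. It fails for every $a>0$, holds asymptotically as $a\to\infty$, and can overstate the required width exponentially when $a$ is small.

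## 1 Introduction

Classifiers and language models usually end with a linear map and a softmax. When the hidden width is smaller than the number of classes, most output distributions are out of reach. This restriction is known as the softmax bottleneck (Yang et al., 2018). A rank argument establishes that it exists, but does not say how much cross-entropy it costs.

Dirichlet targets give a precise average-case version of the question. Ganea et al. (2019) use them as a benchmark that isolates the output layer. Earlier, Montúfar and Rauh (2012) computed the expected error of several classical models under the same prior. They conjectured that the best exponential family of each dimension is a partition model, which groups the classes into blocks and fits only the block masses.

The obstacle to a general answer is that the embedding is arbitrary. Width $2s$ already suffices to approximate every distribution supported on $s$ classes, however large $N$ is. A Dirichlet target with small $a$ has most of its mass on $O(A)$ classes, which suggests that width $O(A)$ should be enough. We show that a further factor $\log(N/A)$ is unavoidable, with no assumption on norms, conditioning or precision.

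The paper establishes three things.

- **An exact identity.** For every Dirichlet prior and every linear sketch of dimension $d$, the mutual information and the reverse information between sketch and label sum to $d/A$. In particular, width $k$ saves at most $k/A$ nats over a constant prediction.

- **The optimal width.** Polynomial embeddings match the resulting lower bounds up to universal constants. As $a\to0$, the width needed to remove all but a vanishing fraction of the error lies between $(1-o(1))A\log(1/a)$ and $(2+o(1))A\log(1/a)$.

- **The partition conjecture.** Partition models save $\Theta(\log(1+k/A))$ nats. Optimal heads save $\Theta(k/A)$ until this reaches the order of the initial error. At $A=1$ and fixed accuracy, partitions need width $\Omega(N)$, whereas the optimum is $\Theta(\log N)$.

## 2 Preliminaries

### 2.1 The average-case problem

Logarithms are natural, and $c,C$ denote positive universal constants. Let $N\ge2$. A *head of width $k$* consists of a matrix $W\in\mathbb R^{N\times k}$ with rows $w_i$ and a bias $b\in\mathbb R^N$. It defines
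$$\mathcal E=\{\operatorname{softmax}(Wh+b):h\in\mathbb R^k\},\qquad \mathrm{KL}(p\|\mathcal E)=\inf_{q\in\mathcal E}\mathrm{KL}(p\|q).$$
Every exponential family on $N$ points of dimension at most $k$ has this form.

Let $p\sim\operatorname{Dir}(\alpha)$, with $A=\sum_i\alpha_i$ and mean $u=\alpha/A$. The *risk* of a head is $\mathbb E\,\mathrm{KL}(p\|\mathcal E)$. Define
$$R_k=\inf_{W,b}\mathbb E\,\mathrm{KL}(p\|\mathcal E),\qquad k(\varepsilon)=\min\{k:R_k\le\varepsilon\}.$$
Then $R_k$ is nonincreasing, $R_0=\mathbb E\,\mathrm{KL}(p\|u)$ and $R_{N-1}=0$. The *gain* of a head is $R_0$ minus its risk. Unless a statement says otherwise, all $\alpha_i$ equal $a$, and we write $H=\log(1/a)=\log(N/A)$.

A *partition model* of dimension $k\le N-1$ consists of the distributions that are constant on each of $k+1$ fixed nonempty blocks. Let $R_k^{\rm part}$ be the least risk of such a model. The conjecture of Montúfar and Rauh (2012, Section 4) is that $R_k=R_k^{\rm part}$.

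### 2.2 Shifts, blocks and Dirichlet weights

**Common shifts.** Adding the same vector to every row of $W$ leaves $\mathcal E$ unchanged. We may therefore make any class the reference class by setting its row to zero (Hastie et al., 2009). The dimension of $\mathcal E$ is
$$d=\operatorname{rank}[\mathbf 1\ \ W]-1\le k.$$

**Combining blocks.** Split the classes into blocks of sizes $n_l$. Give each block its own head on separate columns, together with one indicator column. The indicators allow the block masses to be matched exactly. The conditional target within a block is symmetric Dirichlet and independent of the block masses. The chain rule then gives
$$\text{risk of the combined head}=\sum_l\frac{n_l}{N}\,(\text{risk of head }l).\tag{1}$$

**Size biasing.** For arbitrary $\alpha$, the law $\operatorname{Dir}(\alpha+e_i)$ has density $p_i/u_i$ with respect to $\operatorname{Dir}(\alpha)$. If $T$ is exponential with rate $A$ and independent of $p$, then
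$$e^{-T}p+(1-e^{-T})e_i\sim\operatorname{Dir}(\alpha+e_i).\tag{2}$$
To see this, write $p$ as normalized independent gamma variables and add a unit exponential variable to the $i$th one. This is the basic step of Sethuraman (1994).

Now take a symmetric Dirichlet vector on $n$ classes, and put $\beta=na$. Draw classes without replacement in proportion to their masses. Let $\tau_l$ be the mass left after $l$ draws, with $\tau_0=1$. For $1\le l<n$, the ratios $\tau_l/\tau_{l-1}$ are independent with laws $\operatorname{Beta}((n-l)a,1+a)$ (Patil and Taillie, 1977). Each has a decreasing likelihood ratio with respect to $\operatorname{Beta}(\beta,1)$. We can therefore couple them with independent unit exponentials $\eta_l$ so that
$$-\log\tau_l\ge(\eta_1+\dots+\eta_l)/\beta\qquad(1\le l<n).\tag{3}$$

**The gain of a partition.** Let $\psi$ be the digamma function. Binet's formula gives
$$\rho(t):=\psi(1+1/t)+\log t=\int_0^\infty\Big(1-\frac{ts}{e^{ts}-1}\Big)\frac{e^{-s}}s\,ds.$$
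On $x>0$, the function $x/(e^x-1)$ is strictly convex and lies between $1-x/2$ and $1$. Hence $\rho$ is strictly concave and $0\le\rho(t)\le t/2$. We set $\rho(0)=0$.

Comparing $\psi'(1+x)=\sum_{m\ge1}(x+m)^{-2}$ with integrals gives $1/(x+1)\le\psi'(1+x)\le1/(x+1/2)$. Thus $1/(2+t)\le\rho'(t)\le1/(1+t)$, and
$$\log\frac{2+t}{2+s}\le\rho(t)-\rho(s)\le\log\frac{1+t}{1+s}\qquad(0\le s\le t).\tag{4}$$

For any Dirichlet vector, $\mathbb E[p_i\log p_i]=u_i(\psi(1+\alpha_i)-\psi(1+A))$. Applying this to the block masses shows that a partition with block sizes $n_l$ has gain
$$\sum_l\frac{n_l}N\,\rho\Big(\frac1{n_la}\Big)-\rho\Big(\frac1A\Big).\tag{5}$$
Singleton blocks give $R_0=\rho(1/a)-\rho(1/A)$. By (4),
$$\frac1{6\max\{1,a\}}\le\log\frac{2A+N}{2A+1}\le R_0\le\log\Big(1+\frac1a\Big).\tag{6}$$
In particular, $|R_0-H|\le\log3$ whenever $a\le1\le A$.

### 2.3 Relation to prior work

Rauh (2011) proved that every $k$-dimensional exponential family has *worst-case* error at least $\log(N/(k+1))$, with equality for partitions into equal blocks. Montúfar and Rauh (2012) obtained Dirichlet averages for particular models, including (5). For the softmax bottleneck, Ganea et al. (2019) give a spectral bound on the error in log-probabilities and a maximum-entropy formula for a fixed embedding. Godey and Artzi (2026) show that width two can match the most likely class and its probability. We know of no earlier quantitative lower bound on the Dirichlet risk that covers all exponential families.

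The reverse information in our identity is the lautum information of Palomar and Verdú (2008). The scale $A\log(N/A)$ parallels the lower bound for stable sparse recovery of Do Ba et al. (2010), which also exploits geometrically decreasing weights. Our constructions use two classical devices: the moment curve (Gale, 1963) and the faces of the positive semidefinite cone (Barvinok, 2002). The additional work is to control the loss on the many small coordinates of the target.

## 3 One identity, three lower bounds

Given $W$, define the sketch $X=W^\top p$ and the posterior mean $\hat p=\mathbb E[p\mid X]$. Put
$$I=\mathbb E\,\mathrm{KL}(\hat p\|u),\qquad L=\mathbb E\,\mathrm{KL}(u\|\hat p).$$
These are the mutual and lautum informations between $X$ and a label drawn from $p$. Each depends on the geometry of the embedding, but their sum depends only on its dimension.

**Proposition 1 (Dimension identity).** *For every $\alpha\in(0,\infty)^N$ and every $W$,*
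$$I+L=\frac dA,\qquad d=\operatorname{rank}[\mathbf 1\ \ W]-1.$$

*Proof.* The case $d=0$ is immediate. Otherwise, delete redundant columns so that $W$ has $d$ columns and $[\mathbf 1\ \ W]$ has full column rank. This does not change $\hat p$. The sketch now has a density $f$ on $\mathbb R^d$ with bounded support. Under $\operatorname{Dir}(\alpha+e_i)$ its density is
$$f_i=f\,\hat p_i/u_i,\qquad\text{so}\qquad\sum_iu_if_i=f.$$

We first check integrability. Let $f^\circ$ be the density of the sketch when $p$ is uniform on the simplex. It is bounded, and data processing gives
$$\int f\log(f/f^\circ)\le\mathrm{KL}\big(\operatorname{Dir}(\alpha)\,\|\operatorname{Dir}(\mathbf 1)\big)<\infty.$$
Together with bounded support, this implies $\int f|\log f|<\infty$. Jensen's inequality gives $0\ge\mathbb E\log\hat p_i\ge\mathbb E\log p_i>-\infty$. Hence $\log f$ and $\log f_i$ are integrable against $f$, and also against $f_i\le f/u_i$.

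The main step is to show that, for each $i$,
$$\int(f_i-f)\log f_i=\frac dA.\tag{7}$$
Make $i$ the reference class by subtracting $w_i$ from every row. This translates all the densities by the same vector and preserves the integral. Since now $w_i=0$, Equation (2) says that $Z=e^{-T}X$ has density $f_i$. We may use the version
$$f_i(z)=\int_0^\infty Ae^{(d-A)s}f(e^sz)\,ds,$$
whose integrand is the joint density of $(T,Z)$. The conditional survival function of $T$ given $Z=z$ is therefore
$$S_z(t)=\frac1{f_i(z)}\int_t^\infty Ae^{(d-A)s}f(e^sz)\,ds=e^{(d-A)t}\,\frac{f_i(e^tz)}{f_i(z)}.$$
This conditional law is continuous, so $S_Z(T)$ is uniform on $(0,1)$. Take logarithms and expectations, using $e^TZ=X$ and $\mathbb ET=1/A$:
$$-1=\frac{d-A}A+\int f\log f_i-\int f_i\log f_i.$$
This proves (7).

Finally, average (7) over the reference class with weights $u_i$. Because $\sum_iu_i(f_i-f)=0$, we may subtract $\log f$ from every $\log f_i$. Thus
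$$\frac dA=\sum_iu_i\int(f_i-f)\log\frac{f_i}f=\mathbb E\sum_i(\hat p_i-u_i)\log\frac{\hat p_i}{u_i}=I+L.\qquad\square$$

The hidden vector $h$ may be any function of the target. The identity still applies, because the objective for $h$ depends on the target only through $X$.

**Corollary 1 (Gain per dimension).** *For every $\alpha\in(0,\infty)^N$, every head of width $k$ satisfies*
$$\mathbb E\,\mathrm{KL}(p\|\mathcal E)\ \ge\ \mathbb E\,\mathrm{KL}(p\|\hat p)\ =\ R_0-I\ \ge\ R_0-\frac kA.\tag{8}$$

*Proof.* We have
$$\mathrm{KL}(p\|\mathcal E)=\sum_ip_i\log p_i-b^\top p-\sup_h\Big\{h^\top X-\log\sum_ie^{w_i^\top h+b_i}\Big\}.$$
The supremum is the same for $\hat p$, since $W^\top\hat p=X$. Also $\mathbb E\hat p=\mathbb Ep$ and $\mathbb E[p_i\log\hat p_i]=\mathbb E[\hat p_i\log\hat p_i]$. It follows that
$$\mathbb E\,\mathrm{KL}(p\|\mathcal E)-\mathbb E\,\mathrm{KL}(\hat p\|\mathcal E)=\mathbb E\,\mathrm{KL}(p\|\hat p)=R_0-I.$$
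Now use $\mathrm{KL}(\hat p\|\mathcal E)\ge0$, $L\ge0$ and Proposition 1. $\square$

For example, if $N=50{,}000$ and $a=0.01$, then $R_0>4.04$ and $A=500$. Every head of width $512$ loses more than three nats on average.

Corollary 1 discards $L$. At high accuracy this term is large, because $\hat p$ must be very small on most classes.

**Corollary 2 (High accuracy).** *Let $a\le1$ and $\varepsilon>0$. If $R_k\le\varepsilon$, then*
$$k+1\ge N\big(1-(a\varepsilon)^a\big)-A(\varepsilon+4).$$

*Proof.* By continuity in $\varepsilon$, we may assume that some head has risk at most $\varepsilon$. We may also assume $\delta:=a\varepsilon<1$, since otherwise the right side is negative.

Let $J$ be a uniform class and let $S\sim\operatorname{Gamma}(A)$, with $J,S,p$ independent. Then $G=Sp_J$ has law $\operatorname{Gamma}(a)$. Put $\xi=S(\sqrt{\hat p_J}-\sqrt{p_J})^2$. The inequality $\sum_i(\sqrt{\hat p_i}-\sqrt{p_i})^2\le\mathrm{KL}(p\|\hat p)$ and (8) give $\mathbb E\xi\le\delta$. Moreover,
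$$S\hat p_J\le2(G+\xi)\le2\max\{G,\delta\}\,(1+\xi/\delta).$$
Taking logarithms and applying Jensen's inequality yields
$$\psi(A)-\log N-L=\mathbb E\log(S\hat p_J)\le\log4+\mathbb E\log\max\{G,\delta\}.$$

In law, $G=G'U^{1/a}$, where $G'\sim\operatorname{Gamma}(1+a)$ and $U$ is an independent uniform variable. Hence
$$\mathbb E\log\max\{G,\delta\}\le\mathbb E\log(1+G')+\mathbb E\log\max\{U^{1/a},\delta\}\le\log3-\frac{1-\delta^a}a.$$
We also have $I\ge R_0-\varepsilon$ and $R_0=\psi(1+a)-\psi(A)-1/A+\log N$. Adding the bounds on $I$ and $L$ gives
$$\frac kA\ge I+L\ge\frac{1-\delta^a}a-\varepsilon-\frac1A+\psi(1+a)-\log12.$$
The claim follows from $\psi(1+a)-\log12\ge\psi(1)-\log12>-4$. $\square$

For large $a$, the two informations nearly coincide, which halves the available gain.

**Corollary 3 (Dense targets).** *If $a\ge1$, then $R_k\ge R_0-\dfrac k{2A}-\dfrac12a^{-3/2}$.*

*Proof.* Keep $J$ and $G$ from the preceding proof, and put $x=N\hat p_J=\mathbb E[G/a\mid X,J]$. Since $\mathbb Ex=1$,
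$$I-L=\mathbb E\phi(x),\qquad\phi(x)=(x+1)\log x-2(x-1).$$
Here $\phi(1)=\phi'(1)=0$ and $\phi''(x)=(x-1)/x^2$, so $\phi(x)\le|x-1|^3/6$. Using Jensen's inequality and $\mathbb E(G-a)^4=3a^2+6a\le9a^2$, we obtain
$$I-L\le\tfrac16\,\mathbb E|G/a-1|^3\le\tfrac16(9/a^2)^{3/4}\le a^{-3/2}.$$
Proposition 1 gives $2I\le k/A+a^{-3/2}$. Apply (8). $\square$

## 4 From partitions to polynomial embeddings

We begin with partition models. The counterexample in part (b) is elementary. Parts (a) and (c), together with the constructions below, show how far from optimal partitions can be.

**Proposition 2 (The partition conjecture).** *Let $1\le k\le N-1$.*

*(a) If $A\ge1$, then $\log\big(1+\frac k{9A}\big)\le R_0-R_k^{\rm part}\le\log\big(1+\frac kA\big)$.*

*(b) For every $a>0$, if $k\ge2$ and $2^k$ divides $N$, then $R_k<R_k^{\rm part}$.*

*(c) If $a\ge1$, then $R_k^{\rm part}-R_k\le a^{-3/2}\le6R_0/\sqrt a$.*

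*Proof.* (a) By concavity of $\rho$, the gain (5) is at most
$$\rho\big((k+1)/A\big)-\rho(1/A).\tag{9}$$
Equation (4) gives the upper bound. For the lower bound, take nearly equal blocks. Then $n_l\le(N+k)/(k+1)$, and so $N/n_l\ge(k+1)^2/(2k+1)\ge1+k/3$. By (4) and (5), the gain is at least $\log(1+k/(6A+3))$.

(b) Assign each vector of $\{0,1\}^k$ to $N/2^k$ rows of $W$, and set $b=0$. The outputs make the $k$ bits independent and are uniform among classes with equal rows. The best output matches the $k$ marginals of $p$. Its gain is the sum of the gains of $k$ balanced two-block partitions, namely
$$k\big(\rho(2/A)-\rho(1/A)\big).$$
For $k\ge2$, strict concavity makes this larger than (9).

(c) We have $t/2\ge\rho(t)\ge\log(1+t/2)\ge t/2-t^2/8$. By (5), every partition into $k+1$ blocks gains at least $k/(2A)-1/(8a^2)$. Combine this with Corollary 3 and (6). $\square$

The smallest instance of (b) has $N=4$ and $k=2$. Under the uniform prior, two independent bits have risk $1/12\approx0.083$, whereas every three-block partition has risk $(\log2-1/2)/2\approx0.097$.

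When $k$ is much larger than $A$, the gain of a partition grows only logarithmically. Quadratic features restore linear growth.

**Proposition 3 (Quadratic embedding).** *Let $a\le1\le A$. For every real $t$ with $0\le t\le k/A$,*
$$R_k\le(H-t/2)_++C(1+t)^{3/4}.$$

*Proof.* First consider one block of $n$ classes with $\beta=na\ge1$. We claim that for every integer $r\ge1$, some head of width $r(r+1)/2$ has risk at most
$$\Big(\log n-\frac{r(r-1)}{4\beta}\Big)_++Cr^{3/2}.\tag{10}$$
If $n\le r$, the uniform prediction suffices. Otherwise, draw independent standard Gaussian vectors $v_1,\dots,v_n\in\mathbb R^r$, independently of the target. Let row $i$ list the upper-triangular entries of $v_iv_i^\top$. Every quadratic form in $v_i$ is then an available logit vector.

Condition on the target and its size-biased order, and relabel the classes in that order. The $v_i$ remain independent standard Gaussians. Let $o_1,\dots,o_r$ be the Gram–Schmidt basis of $v_1,\dots,v_r$, and choose
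$$z_i=-\frac1{2r}\sum_{l=1}^r\frac{\langle v_i,o_l\rangle^2}{\tau_{l-1}}.$$
The inner product vanishes for $i<l$, and its second moment is always at most $r$. Since $\sum_{i\ge l}p_i=\tau_{l-1}$, we get $-\mathbb E_v\sum_ip_iz_i\le r/2$.

For $i\le r$, use $e^{z_i}\le1$. For $i>r$, the vector $v_i$ is independent of the basis, so
$$\mathbb E_ve^{z_i}=\prod_{l=1}^r\Big(1+\frac1{r\tau_{l-1}}\Big)^{-1/2}\le r^{r/2}e^{-V},\qquad V=-\frac12\sum_{l=1}^{r-1}\log\tau_l.$$
Dropping the nonpositive term $\sum_ip_i\log p_i$ and using Jensen's inequality,
$$\mathbb E_v\,\mathrm{KL}(p\|\operatorname{softmax}z)\le\frac r2+\log\big(r+nr^{r/2}e^{-V}\big)\le(\log n-V)_++Cr^{3/2}.$$
By (3), $V\ge\frac1{2\beta}\sum_{l<r}(r-l)\eta_l$. The right side has mean $r(r-1)/(4\beta)$ and standard deviation at most $r^{3/2}$. Averaging over the target proves (10) on average over the embedding, and hence for some fixed embedding.

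We now combine blocks. For $t<2$, the proposition follows from (6). For $t\ge2$, split the classes into blocks with sizes in $[\lceil1/a\rceil,2\lceil1/a\rceil)$, which is possible because $A\ge1$. Each block has $1\le\beta<4$ and $\log n\le H+\log4$. In each block take the largest $r$ with $r(r+1)/2+1\le t\beta$. Then
$$1\le r\le\sqrt{8t},\qquad\frac{r(r-1)}{4\beta}\ge\frac t2-r-1.$$
Including indicators, the total width is at most $tA\le k$. Equations (1) and (10) complete the proof. $\square$

The additive term in Proposition 3 prevents it from reaching small errors. For those, we interpolate the heavy coordinates.

**Proposition 4 (Moment-curve embedding).** *Consider $n$ classes with $\beta=na$, and put $x_i=i/n$. For every integer $j\ge1$, the head with rows $(x_i,x_i^2,\dots,x_i^{2j})$ and zero bias has risk at most $2n^2(48\beta)^j$.*

*Proof.* Up to a common shift, every polynomial of degree at most $2j$ is an available logit vector. If $n\le2j+1$, interpolation gives risk zero. Assume $n>2j+1$.

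Let $F$ be the set of the first $j$ classes in size-biased order, and let $\tau=\tau_j$. By symmetry, $F$ is a uniform $j$-subset independent of $\tau$. Define
$$\omega_i=\prod_{l\in F\setminus\{i\}}|x_i-x_l|,\qquad\omega=\min_{1\le i\le n}\omega_i\le1,\qquad\lambda=\log(2/\tau).$$
Let $g$ be the polynomial of degree less than $j$ with $g(x_l)=\log(p_l+\tau/2)$ for $l\in F$. These values lie in $[-\lambda,0]$, so Lagrange's formula gives $|g|\le j\lambda/\omega$ on $[0,1]$. Choose
$$z_i=g(x_i)-\frac{(j+1)\lambda}{\omega^3}\prod_{l\in F}(x_i-x_l)^2.$$

For $i\in F$, we have $e^{z_i}=p_i+\tau/2$. For $i\notin F$, the product lies in $[\omega^2,1]$, and therefore $-n\lambda/\omega^3\le z_i\le-\lambda$. Thus $\sum_ie^{z_i}\le1+n\tau/2$, and
$$\mathrm{KL}(p\|\operatorname{softmax}z)\le\frac{n\tau\lambda}{\omega^3}+\frac{n\tau}2\le\frac{2n\sqrt\tau}{\omega^3}.$$
The last step uses $\tau\log(2/\tau)\le\frac32\sqrt\tau$. The uniform output has error at most $\log n\le2n$. Since $\min\{1,y\}\le y^{1/6}$,
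$$\mathrm{KL}(p\|\mathcal E)\le2n\,\tau^{1/12}\omega^{-1/2}.\tag{11}$$

By (3), $\mathbb E\tau^{1/12}\le(\beta/(\beta+1/12))^j\le(12\beta)^j$. For fixed $i$, the variable $\omega_i^{-1/2}$ is the product of $j$ numbers sampled without replacement from the list consisting of $1$ and $|x_i-x_l|^{-1/2}$ for $l\ne i$. The mean of this list is at most
$$\frac{1+2\sqrt n\,(\sqrt{i-1}+\sqrt{n-i})}n\le4.$$
Maclaurin's inequality gives $\mathbb E\omega_i^{-1/2}\le4^j$, so $\mathbb E\omega^{-1/2}\le n4^j$. Take expectations in (11), using the independence of $\tau$ and $\omega$. $\square$

## 5 From matching bounds to the optimal width

**Proposition 5 (Average cost of the bottleneck).** *Let $A=Na\ge1$.*

*(a) For every $a>0$ and $k\ge1$,*
$$c\min\{k/A,R_0\}\le R_0-R_k\le\min\{k/A,R_0\}.$$

*(b) If $a\le1$, then for every $k$,*
$$\Big(H-\frac kA\Big)_+-\log3\ \le\ R_k\ \le\ \Big(H-\frac k{2A}\Big)_++C(1+H)^{3/4}.$$

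*(c) If $a\le1$ and $0<\varepsilon\le R_0/2$, then*
$$c\min\Big\{N,A\log\frac1{a\varepsilon}\Big\}\le k(\varepsilon)\le C\min\Big\{N,A\log\frac1{a\varepsilon}\Big\}.$$
*If $a\ge1$ and $0<\varepsilon\le R_0/2$, then $N/12\le k(\varepsilon)<N$.*

*Proof.* (a) The upper bound follows from Corollary 1. For the lower bound, we may assume $k\le N-1$. Put $s=\min\{k/A,R_0\}$, and let $s_0$ be a large universal constant. If $s\le s_0$, Proposition 2(a) gives gain at least $\log(1+s/9)\ge cs$. If $s>s_0$, then (6) forces $a\le1$. Proposition 3 with $t=s$, together with $H\le R_0+\log3$, gives
$$R_0-R_k\ge s/2-\log3-C(1+s)^{3/4}\ge s/4.$$

(b) The lower bound follows from Corollary 1 and $R_0\ge H-\log3$. The upper bound is Proposition 3 with $t=\min\{k/A,2H\}$.

(c) Write $k=k(\varepsilon)$. Corollary 1 gives $k\ge AR_0/2$. For $a\ge1$, this is at least $N/12$ by (6).

Let $a\le1$, and put $\Lambda=\log(1/(a\varepsilon))$. By (6), $\varepsilon\le\frac12\log(1+1/a)\le\frac12a^{-1/2}$, so
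$$\Lambda\ge\log2+H/2.\tag{12}$$
The bound $k\ge AR_0/2$ implies $k\ge1$, $k\ge A\varepsilon$ and $k\ge A/12$. Corollary 2 then gives
$$51k\ge N(1-e^{-a\Lambda})\ge\tfrac12\min\{N,A\Lambda\}.$$

For the upper bound, $k<N$ always holds. If $a>1/96$, then $N<96A\le CA\Lambda$. Otherwise, split the classes into at most $193A$ blocks, each of size at most $1/(96a)$. Use Proposition 4 in each block with $j=\lceil\log_2(1/(a^2\varepsilon))\rceil$. Every block has $48\beta\le1/2$, so its risk is at most $a^{-2}2^{-j}\le\varepsilon$. By (1), the combined head also has risk at most $\varepsilon$. Its width is at most $193A(2j+1)$, and (12) gives $j\le1+(\Lambda+H)/\log2\le C\Lambda$. $\square$

**The gap to partitions can be exponential.** For $a\le1\le A$, Equation (6) and Proposition 2(a) give
$$R_k^{\rm part}\ge\log\frac N{3(A+k)}.$$
Fix $\varepsilon>0$, take $A=1$, and let $N$ grow. A partition model needs dimension at least $Ne^{-\varepsilon}/3-1$ to reach risk $\varepsilon$, whereas Proposition 5(c) gives $k(\varepsilon)=\Theta(\log N)$.

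## 6 Limitations and conclusion

The optimal width is determined up to constants. In the sparse limit, a factor of two remains between the two sides of Proposition 5(b), and we do not know the exact leading constant. The identity and Corollary 1 hold for every Dirichlet prior, but the matching bounds assume a symmetric prior with $A\ge1$. Hidden vectors are chosen freely for each target, and the constructions may use large logits. A particular network or training procedure can therefore incur additional error.

For Dirichlet targets, the cost of the bottleneck is governed by the ratio of width to total concentration. No embedding saves more than $k/A$ nats, and suitable embeddings save a constant fraction of this until it reaches the order of the initial error. Partition models are asymptotically optimal for nearly uniform targets. For sparse targets, polynomial embeddings reach error $\varepsilon$ at the optimal order of width, $\min\{N,A\log(1/(a\varepsilon))\}$.
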